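# Agreement by Bisection: Reducing Communication in Collaborative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agreement protocols let parties that observe different features of an example reach a common forecast that neither can improve, without sharing the features. However, the known guarantees for learning-based protocols require a number of messages per example that is polynomial in $1/\varepsilon$, where $\varepsilon$ is the target error. In this paper, we show that $O(\log(1/\varepsilon))$ messages suffice, each carrying three numerical forecasts. Our protocol assumes no prior, allows adversarial data, and uses each party's regression algorithm as a black box. We also determine the trade-off between interaction and message length. With $r$ messages of $b$ bits, the optimal long-run swap regret per example is $b^{-2r}$, up to factors of $(r\log b)^{O(r)}$. In particular, $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ messages are necessary and sufficient for polylogarithmic communication. The upper bound extends to many parties and vector-valued labels.

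## 1. Introduction

The information relevant to a prediction is often divided between parties. A physician and a model may see different aspects of a patient, and two institutions may hold records that they cannot pool. Aumann (1976) and Geanakoplos and Polemarchakis (1982) showed that Bayesians with a common prior can reconcile their forecasts by exchanging them. Aaronson (2005) proved that $O(1/(\delta\varepsilon^2))$ messages bring them within $\varepsilon$ of each other with probability $1-\delta$. Frongillo et al. (2023) gave conditions under which the agreed forecast is accurate.

Collina et al. (2025) brought this theory to machine learning. They replaced the prior and Bayesian updating with calibration conditions that efficient online algorithms can enforce, and recovered the bound $1/(\delta\varepsilon^2)$. Collina et al. (2026) strengthened the conclusion: the final forecast has small swap regret against the hypothesis class of either party. Under a weak learning condition, it then competes with predictors that use all the features. The communication in these protocols does not depend on the dimension, but the error bounds decay only as a power of the number of messages. To our knowledge, it has remained open whether this polynomial cost is necessary.

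We show that it is not, and we identify the correct cost. The parties search for a trial value that their learners, on average, would not revise. Bisection finds such a value with exponentially fewer messages than the earlier bounds require. A matching lower bound, valid already for linear hypothesis classes and i.i.d. data, shows that no protocol uses its messages substantially better.

Our upper bound draws on centralized online calibration. Running one learner for each forecast value goes back to Blum and Mansour (2007), and Garg et al. (2024) used it for regression. Randomizing between two adjacent values is the hedging argument of Foster (1999) and Foster and Hart (2021). Abernethy et al. (2011) located such a pair by binary search to save computation. Our contribution is to show that this search can be divided between the parties, that it makes their own forecasts agree, and that its communication is nearly optimal. The lower bound combines round elimination (Miltersen et al., 1998; Klauck et al., 2001) with a construction in which small swap regret forces the parties to solve a pointer-jumping problem. Similar encodings give lower bounds for computing medians (Chakrabarti et al., 2008). Bedaywi et al. (2026) study a different question, the efficient design of protocols for games that admit short conversations.

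## 2. Framework and Notation

There are two parties and $T$ days. On day $t$, party $j\in\{1,2\}$ observes $x_{j,t}\in\mathcal X_j$. The parties converse and issue a forecast $p_t\in[0,1]$, after which both see the label $y_t\in[0,1]$. The triple $(x_{1,t},x_{2,t},y_t)$ may depend arbitrarily on earlier days, but it is fixed before the conversation of day $t$.

In an *$(r,b)$-protocol*, a conversation consists of $r$ messages of $b$ bits each. The parties alternate, starting with party 1, and the receiver of the last message issues $p_t$. Our protocol ends each day with a note containing two numbers, one of which is $p_t$. Our lower bound permits unlimited communication between days, as well as shared randomness.

Party $j$ has a class $\mathcal H_j$ of real functions on $\mathcal X_j$ that contains the constants in $[0,1]$. For $h\in\mathcal H_j$, write $h(x_t)$ for $h(x_{j,t})$. The *swap regret* of the forecasts is
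$$
\mathrm{SR}_T:=\sum_{v}\Big\{\sum_{t:p_t=v}(v-y_t)^2-\inf_{h\in\mathcal H_1\cup\mathcal H_2}\sum_{t:p_t=v}(h(x_t)-y_t)^2\Big\},
$$
where $v$ ranges over the values that were issued. Every summand is nonnegative. Small swap regret means that neither party, knowing the common forecast, can improve it with its own features. In particular, the total loss of the forecasts exceeds that of any model in either class by at most $\mathrm{SR}_T$. Swap regret is the squared-loss form of multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023).

We assume only that each party can solve its own regression problem. A *learner* for $\mathcal H_j$ maps past examples and a current feature vector to a prediction in $[0,1]$. It has *regret $R$* if, on every sequence of $n$ examples, its squared loss exceeds that of each $h\in\mathcal H_j$ by at most $R(n)$. We take $R$ to be nonnegative and concave on $[0,\infty)$.

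## 3. Protocol Construction

### 3.1. Bisection Methodology

Fix integers $B\ge2$ and $r\ge1$. Let $m=B^r$ and $\mathcal C=\{0,1/m,\dots,1\}$. Each party keeps a separate copy of its learner for every $c\in\mathcal C$, and trains that copy only on days with $p_t=c$.

The *reply* $q_{j,t}(c)$ is the prediction of this copy at $x_{j,t}$, rounded to the nearest multiple of $1/m^2$. It is what party $j$ would predict if the common forecast were $c$. From the two replies we form four proposals,
$$
q_{1,t}(c),\qquad q_{2,t}(c),\qquad \frac{q_{1,t}(c)+c}{2},\qquad \frac{q_{2,t}(c)+c}{2}. \tag{1}
$$
The first two will control swap regret, and the last two will force agreement. Each proposal receives weight proportional to $\exp(-L/2)$, where $L$ is its squared loss over the earlier days with forecast $c$. Let $\bar q_t(c)$ be the weighted average of the proposals, and define the *revision*
$$
F_t(c):=\bar q_t(c)-c.
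$$
A party can compute $F_t(c)$ once it hears the other party's reply at $c$.

The revision need not be monotone or vary slowly. However, $F_t(0)\ge0\ge F_t(1)$, so there are adjacent grid points with $F_t(c^-)\ge0\ge F_t(c^+)$. The next lemma shows that a mixture of two such points is nearly unimprovable, whatever the label is.

**Lemma 1 (Hedging).** *Let $c^+=c^-+1/m$, $\alpha=F(c^-)\ge0$ and $\beta=-F(c^+)\ge0$. Let $p=c^-$ with probability $\beta/(\alpha+\beta)$ and $p=c^+$ otherwise, taking $p=c^-$ if $\alpha=\beta=0$. Then for every $y$,*
$$
\mathbb E\big\{2F(p)(y-p)-\tfrac12F(p)^2\big\}\le\frac1{2m^2}.
$$

**Example 1 (Fixed opinions).** Suppose that the replies equal $q_1$ and $q_2$ at every trial value, and that the four weights are equal. Then $F(c)=\frac34\{(q_1+q_2)/2-c\}$. The forecast is an unbiased rounding of the average opinion.

**Example 2 (No acceptable value).** Suppose that both parties reply $1$ when $c\le1/2$ and $0$ when $c>1/2$. Every trial value then receives a large revision. The forecast is randomized between the two grid points where the replies switch, and the opposite revisions cancel in expectation.

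**Algorithm 1 (Agreement by bisection).** On each day $t$:

1. Start with the interval $[0,1]$.
2. For $i=1,\dots,r$:
   - Let $c_0<\dots<c_B$ divide the current interval into $B$ equal parts.
   - The sender transmits its replies at $c_0,\dots,c_B$. If $i>1$, it also names the part that it selected in step $i-1$.
   - The receiver computes $F_t(c_0),\dots,F_t(c_B)$ and selects the first part $[c_k,c_{k+1}]$ with $F_t(c_{k+1})\le0$. This becomes the current interval, and the parties exchange roles.
3. The last receiver draws $p_t$ from the endpoints of the final interval, as in Lemma 1. It announces $p_t$ and its own reply at $p_t$.
4. After seeing $y_t$, each party updates its copy indexed by $p_t$. Both update the four weights at $p_t$.

Throughout the search, $F_t$ is nonnegative at the left endpoint of the current interval and nonpositive at the right endpoint. The final interval has length $1/m$, so step 3 is well defined. Both parties learn both replies at $p_t$, so they always hold the same weights. Each party makes at most $r(B+1)$ prediction calls and one learner update per day.

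### 3.2. Slow Convergence of Alternating Forecasts

In the protocols of Collina et al. (2025, 2026), each message is an improved version of the preceding forecast. A revision of size $\varepsilon$ lowers the squared loss by about $\varepsilon^2$, so this argument allows $1/\varepsilon^2$ revisions. The slowness is real for exchanges of this kind. Aaronson (2005, Theorem 7) constructs Bayesians who need almost $1/\varepsilon^2$ messages when they alternately announce their expectations.

Algorithm 1 does not ask its trial values to be good forecasts. Its progress is measured by the length of an interval, which shrinks by a factor of $B$ with every message.

## 4. Statistical Properties of the Protocol

In this section, we first bound the swap regret and the disagreement under Algorithm 1. We then derive guarantees against predictors that use both sets of features, and prove that the communication is nearly optimal. We finish with many parties and vector-valued labels. All proofs are in the Appendix.

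### 4.1. Regret Bound and Agreement

Write $q_{j,t}:=q_{j,t}(p_t)$ for the final forecast of party $j$'s own learner.

**Theorem 1 (Regret bound).** *Suppose that both learners have regret $R$. Algorithm 1 is an $(r,b)$-protocol with $b=(B+2)\lceil\log_2(m^2+1)\rceil$. For every $T$ and $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$
\mathrm{SR}_T\le\Gamma\qquad\text{and}\qquad\sum_{t=1}^T(q_{1,t}-q_{2,t})^2\le16\,\Gamma,
$$
*where*
$$
\Gamma=\frac{3T}{2B^{2r}}+(m+1)\Big\{R\Big(\frac T{m+1}\Big)+3\Big\}+8\ln\frac1\rho .
$$

The first term of $\Gamma$ is the price of a short conversation, and it decays exponentially in $r$. The other terms are $o(T)$ whenever $R(n)=o(n)$. Taking $B=2$ and applying Markov's inequality over the days gives the following result.

**Corollary 1 (Agreement).** *Let $R(n)=o(n)$, $\varepsilon,\delta\in(0,1)$, $B=2$ and $r=\lceil\log_2\{5/(\varepsilon\sqrt\delta)\}\rceil$. With probability tending to one as $T\to\infty$, we have $|q_{1,t}-q_{2,t}|\le\varepsilon$ on all but a $\delta$ fraction of the days, and $\mathrm{SR}_T\le\delta\varepsilon^2T$.*

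Thus $O(\log(1/(\varepsilon\delta)))$ messages replace $1/(\delta\varepsilon^2)$. As in Collina et al. (2026), both parties must follow the prescribed algorithm. The polynomial bound of Collina et al. (2025) also covers a partner who is only assumed to be conversation calibrated.

### 4.2. Information Aggregation

Swap regret bounds the covariance between the forecast error and any correction that one party could propose.

**Lemma 2 (Covariance bound).** *Fix $j$. For each $v\in[0,1]$, let $\phi_v:\mathcal X_j\to[-1,1]$ satisfy $v+\theta\phi_v\in\mathcal H_j$ for all $\theta\in[0,1]$. Then every sequence of forecasts satisfies*
$$
\sum_{t=1}^T\phi_{p_t}(x_{j,t})(y_t-p_t)\le\sqrt{T\cdot\mathrm{SR}_T}.
$$

Covariances add across the parties, so the lemma also controls corrections that neither could compute alone. For example, let both feature vectors lie in the Euclidean unit ball of $\mathbb R^d$, and let
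$$
\mathcal H_j=\{x\mapsto a+\langle w,x\rangle:\ |a|\le2,\ \|w\|\le1\}.
$$
The Vovk–Azoury–Warmuth forecaster, clipped to $[0,1]$, has regret $R(n)=5+(d+1)\ln(1+n)$ for this class (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).

**Corollary 2 (Linear learners).** *Let $T\ge\max\{2,8d\ln T\}$. Run Algorithm 1 with these learners, $B=2$, and $m$ the least power of two that is at least $\{T/(d\ln T)\}^{1/3}$. It uses $O(\log T)$ messages of $O(\log T)$ bits per day, and*
$$
\mathbb E\,\mathrm{SR}_T=O\big(T^{1/3}(d\ln T)^{2/3}\big).
$$
*For $\|w_1\|,\|w_2\|\le1$, write $z_t=\langle w_1,x_{1,t}\rangle+\langle w_2,x_{2,t}\rangle$.*

*(i) The expected regret against the best predictor $a+z_t$ in hindsight, over $a\in[0,1]$, $w_1$ and $w_2$, is $O(T^{2/3}(d\ln T)^{1/3})$.*

*(ii) Suppose that the conditional mean of $y_t$, given the past and the current features, is $u(z_t)$. Here $w_1,w_2$ are fixed, and $u:[-2,2]\to[0,1]$ is an unknown nondecreasing $\Lambda$-Lipschitz function with $\Lambda\ge1$. Then*
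$$
\mathbb E\sum_{t=1}^T\{p_t-u(z_t)\}^2=O\big(\Lambda T^{2/3}(d\ln T)^{1/3}\big).
$$

The exponent $1/3$ for swap regret is the one that Luo et al. (2025) obtain for a single learner holding all the features.

### 4.3. Optimality of the Communication

The next theorem applies to every protocol, with no restriction on its computation or on the meaning of its messages.

**Theorem 2 (Lower bound).** *Let $r,b\ge1$ and $d=2(6r^2b)^r$. Let both parties have features in $[-1,1]^d$ and the class*
$$
\{x\mapsto a+\theta x(\ell):\ a,\theta\in[0,1],\ \ell\text{ a coordinate}\}.
$$
*There is a distribution of examples such that, on i.i.d. data from it, every $(r,b)$-protocol satisfies, for every $T$,*
$$
\mathbb E\,\mathrm{SR}_T\ge\frac{T}{4096\,(12r^2b)^{2r}}.
$$

Let $b^*(\varepsilon,r)$ be the least $b$ with the following property: for every pair of classes having learners with sublinear regret, some $(r,b)$-protocol guarantees $\limsup_T\mathbb E\,\mathrm{SR}_T/T\le\varepsilon$.

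**Corollary 3 (Trade-off).** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$ and $r\ge1$,*
$$
\frac{\varepsilon^{-1/(2r)}}{768\,r^2}\le b^*(\varepsilon,r)\le C\,\varepsilon^{-1/(2r)}\{r+\log(1/\varepsilon)\}.
$$
*Consequently, $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ messages are necessary and sufficient for communication that is polylogarithmic in $1/\varepsilon$.*

For each fixed number of messages, the corollary determines the optimal length up to one logarithmic factor. A single message needs about $\varepsilon^{-1/2}$ bits, two messages need about $\varepsilon^{-1/4}$ bits each, and every further message improves the exponent.

### 4.4. Many Parties and Vector-Valued Labels

Now let there be $N$ parties. Let the labels and the learners' predictions lie in a compact convex set $\mathcal Y\subset\mathbb R^k$ with nonempty interior and diameter at most one. After rescaling, this covers multiclass probability forecasts. The loss is squared Euclidean distance, every class contains the constants in $\mathcal Y$, and swap regret is taken against the union of the $N$ classes.

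Fix $\gamma\in(0,1/2]$, and let $\mathcal C\subset\mathcal Y$ be a $\gamma$-net with $M$ points. Round replies to a $\gamma^2$-net of $\mathcal Y$ of minimum size, so that each takes $O(k\log(1/\gamma))$ bits. Define $F_t$ as before, using the $2N$ proposals analogous to (1). In one *round*, every party broadcasts its reply at a single trial value.

**Theorem 3 (General labels).** *If all learners have regret $R$, there is a protocol with at most $\lceil5k\ln(1/\gamma)\rceil$ rounds per day such that, with probability at least $1-\rho$,*
$$
\mathrm{SR}_T\le\Gamma'\qquad\text{and}\qquad\max_j\sum_{t=1}^T\|q_{j,t}-p_t\|^2\le4\Gamma',
$$
*where $\Gamma'=6\gamma^2T+M\{R(T/M)+2\ln(2N)\}+8\ln(1/\rho)$.*

The proof replaces bisection by cutting planes in the label space, in the manner of Papadimitriou and Roughgarden (2008). The guarantee conditions on the whole forecast vector, and $M$ is exponential in $k$. If coordinatewise guarantees suffice, one can instead run Algorithm 1 on all coordinates in parallel.

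## 5. Discussion

In this paper, we show that collaborative prediction requires only logarithmically many short messages, and we determine how message length trades against interaction. The protocol needs nothing from a party beyond an online regression algorithm for its own class.

Our results have two limitations. First, the guarantees condition on a party's features and the common forecast, but not on the rest of the conversation. The calibration conditions of Collina et al. (2025, 2026) also condition on only a short summary. We therefore do not resolve the question of Aaronson (2005) about two Bayesians who condition on the entire transcript. Second, Theorem 2 concerns the part of the regret that grows linearly in $T$. It does not show that the learning term in Theorem 1 is optimal.

# Appendix

## A. Additional theoretical results

The first proposition converts a daily hedging inequality into regret and agreement bounds. We state it for $N$ parties and a convex label set $\mathcal Y$ of diameter at most one, which includes $\mathcal Y=[0,1]$.

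**Proposition 1.** *Let $|\mathcal C|=M$, and suppose that rounding changes the loss of a reply by at most $\tau$. Suppose that each $p_t$ is drawn with fresh randomness from a distribution $\mu_t$ on $\mathcal C$ satisfying*
$$
\sup_{y\in\mathcal Y}\mathbb E_{p\sim\mu_t}\big\{2\langle F_t(p),y-p\rangle-\tfrac12\|F_t(p)\|^2\big\}\le\eta. \tag{2}
$$
*Put $G=(\eta+\tau)T+M\{R(T/M)+2\ln(2N)\}+8\ln(1/\rho)$. With probability at least $1-\rho$, we have $\mathrm{SR}_T\le G$ and $\sum_t\|q_{j,t}-p_t\|^2\le4G$ for every $j$.*

*Proof.* For a sequence $a=(a_t)$, let $L_c(a)=\sum_{t:p_t=c}\|a_t-y_t\|^2$ and $L(a)=\sum_cL_c(a)$. Write $\bar q_t=\bar q_t(p_t)$.

We first compare $p$ with $\bar q$. With $F=F_t(p_t)$, let
$$
Z_t=\|p_t-y_t\|^2-\|\bar q_t-y_t\|^2=2\langle F,y_t-p_t\rangle-\|F\|^2 .
$$
The points $p_t$, $\bar q_t$ and $y_t$ lie in $\mathcal Y$, so $|Z_t|\le1$. Also $Z_t=\langle F,(y_t-p_t)+(y_t-\bar q_t)\rangle$, so $Z_t^2\le4\|F\|^2$.

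Let $\mathbb E_t$ denote expectation given the past and the features and label of day $t$. By (2), $\mathbb E_tZ_t\le\eta-\frac12\mathbb E_t\|F\|^2$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$
\mathbb E_te^{Z_t/8}\le1+\frac\eta8-\frac{\mathbb E_t\|F\|^2}{16}+\frac{4\,\mathbb E_t\|F\|^2}{64}\le e^{\eta/8}.
$$
Iterating this bound and applying Markov's inequality gives, with probability at least $1-\rho$,
$$
L(p)-L(\bar q)\le\eta T+8\ln(1/\rho). \tag{3}
$$

We next compare $\bar q$ with the proposals, using the standard argument for exponential weights. For $y\in\mathcal Y$, the function $a\mapsto\exp(-\|a-y\|^2/2)$ is concave on $\mathcal Y$. Indeed, its Hessian is a positive multiple of $(a-y)(a-y)^\top-I$. On a day with $p_t=c$, the total unnormalized weight at $c$ is therefore multiplied by at most $\exp(-\|\bar q_t-y_t\|^2/2)$. This total starts at $2N$. Hence each of the $2N$ proposal sequences $a$ satisfies $e^{-L_c(a)/2}\le2Ne^{-L_c(\bar q)/2}$, that is,
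$$
L_c(\bar q)\le L_c(a)+2\ln(2N). \tag{4}
$$

Let $n_c$ be the number of days with $p_t=c$. The copies indexed by $c$ are trained on exactly these days, and their regret guarantee holds for every sequence. Thus
$$
L_c(q_j)\le\inf_{h\in\mathcal H_j}L_c(h)+R(n_c)+\tau n_c . \tag{5}
$$
Concavity gives $\sum_cR(n_c)\le MR(T/M)$. For each $c$, apply (4) and (5) to the party with the smallest infimum. Summing over $c$ and using (3) proves $\mathrm{SR}_T\le G$.

Finally, fix $j$ and let $a_t=(q_{j,t}+p_t)/2$. The parallelogram identity gives
$$
\frac14\sum_t\|q_{j,t}-p_t\|^2=\frac12\{L(q_j)-L(p)\}+\{L(p)-L(a)\}.
$$
Applying (5) with the constant $h=c$ bounds the first difference by $MR(T/M)+\tau T$. Since $a$ is a proposal sequence, (3) and (4) bound the second by $\eta T+8\ln(1/\rho)+2M\ln(2N)$. The right side is therefore at most $G$. $\square$

The second proposition is the usual round elimination bound for pointer jumping on a tree. We include a proof of the form that we need.

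Consider a tree whose leaves are the strings in $\{0,\dots,B-1\}^r\times\{0,1\}$. For $1\le i\le r+1$, a node at *level* $i$ is a prefix of length $i-1$. Each such node $v$ carries an independent uniform pointer $\pi(v)$ to one of its children. One party knows the pointers at the odd levels, and the other knows those at the even levels. Following the pointers from the root leads to a leaf $\ell^*$.

**Proposition 2.** *Suppose that the parties exchange $r\ge0$ alternating messages of $b$ bits, starting with the party that does not own the root. The party that does not own level $r+1$ then guesses the last digit of $\ell^*$. The guess is correct with probability at most $\frac12+r\sqrt{b\ln2/(2B)}$.*

*Proof.* We use induction on $r$. For $r=0$, the guess is independent of the digit. For $r\ge1$, we may fix the protocol's random coins.

The first speaker's input consists of independent parts $X_0,\dots,X_{B-1}$, one for each subtree of the root. The other party holds the root pointer $J$ and parts $Y_0,\dots,Y_{B-1}$. Let $W$ be the first message. By independence, $\sum_iI(W;X_i)\le b\ln2$, so $I(W;X_J\mid J)\le(b\ln2)/B$. By Pinsker's inequality, the law of $(J,W,X_J)$ is within total variation distance $\sqrt{b\ln2/(2B)}$ of the law in which $X_J$ is replaced by a fresh independent input.

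We now build a protocol for a tree with one level fewer, with inputs $(X',Y')$. The parties sample $(J,W)$ publicly from its marginal law. The former first speaker sets $X_J=X'$ and samples the other parts conditionally on $(J,W,X_J)$, choosing arbitrarily if that event has probability zero. The other party sets $Y_J=Y'$ and samples its other parts independently. They then run the original protocol from its second message.

This protocol has $r-1$ messages, and its first speaker does not own the root of the smaller tree. Its success probability is at least the original one minus the distance above. The induction hypothesis completes the proof. $\square$

## B. Proof of the main results

### B.1. Proof of Lemma 1

If $\alpha=\beta=0$, the expectation is zero. Otherwise,
$$
\mathbb EF(p)=0,\qquad\mathbb E\{F(p)(y-p)\}=\frac{\alpha\beta}{m(\alpha+\beta)},\qquad\mathbb EF(p)^2=\alpha\beta .
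$$
Since $\alpha+\beta\ge2\sqrt{\alpha\beta}$, the expectation in the lemma is at most $\sqrt{\alpha\beta}/m-\alpha\beta/2\le1/(2m^2)$. $\square$

### B.2. Proof of Theorem 1

A message contains $B+1$ replies, each with $m^2+1$ possible values, and at most one index with $B\le m$ possible values. This gives the stated $b$.

Rounding moves a prediction by at most $1/(2m^2)$, so it changes the loss by at most $\tau=1/m^2$. Lemma 1 gives (2) with $\eta=1/(2m^2)$. Apply Proposition 1 with $N=2$ and $M=m+1$. Since $2\ln4<3$, we have $G\le\Gamma$, which proves the regret bound. Moreover,
$$
\sum_t(q_{1,t}-q_{2,t})^2\le2\sum_{j=1}^2\sum_t(q_{j,t}-p_t)^2\le16\,\Gamma.\qquad\square
$$

### B.3. Proof of Lemma 2

Let $S$ be the sum in the lemma. We may assume that $S>0$, and we have $S\le T$. On the days with $p_t=v$, compare the forecast with $v+\theta\phi_v$. This gives
$$
\mathrm{SR}_T\ge2\theta S-\theta^2\sum_t\phi_{p_t}(x_{j,t})^2\ge2\theta S-\theta^2T .
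$$
Taking $\theta=S/T$ yields $\mathrm{SR}_T\ge S^2/T$. $\square$

### B.4. Proof of Corollary 2

Integrating the tail bound in Theorem 1 gives $\mathbb E\,\mathrm{SR}_T=O(T/m^2+md\ln T)$. The choice of $m$ gives the bounds on swap regret and communication.

For (i), we have
$$
(p_t-y_t)^2-(a+z_t-y_t)^2\le2(a-p_t+z_t)(y_t-p_t).
$$
Apply Lemma 2 separately to $\phi_v=a-v$, $\phi_v=\langle w_1,\cdot\rangle$ and $\phi_v=\langle w_2,\cdot\rangle$. The regret is at most $6\sqrt{T\cdot\mathrm{SR}_T}$, simultaneously for all $a$, $w_1$ and $w_2$. Jensen's inequality gives the claim.

For (ii), extend $u$ continuously to $\mathbb R$, with slope $\Lambda$ outside $[-2,2]$. For each $v\in[0,1]$, there is $\zeta(v)\in[-3,3]$ with $u(\zeta(v))=v$. Monotonicity and the Lipschitz condition give
$$
\{z_t-\zeta(p_t)\}\{u(z_t)-p_t\}\ge\{u(z_t)-p_t\}^2/\Lambda .
$$
Given the past and the current features, $p_t$ is independent of $y_t$. Therefore
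$$
\mathbb E\sum_t\{u(z_t)-p_t\}^2\le\Lambda\,\mathbb E\sum_t\{z_t-\zeta(p_t)\}(y_t-p_t)\le5\Lambda\sqrt{T\,\mathbb E\,\mathrm{SR}_T}.
$$
The last step applies Lemma 2 to the two linear functions and to $\phi_v=-\zeta(v)/3$, and then uses Jensen's inequality. $\square$

### B.5. Proof of Theorem 2

Take the tree of Proposition 2 with $B=6r^2b$, so that it has $d=2B^r$ leaves. Give the odd levels to party 2 and the even levels to party 1. The first speaker then does not own the root, and the receiver of message $r$ does not own level $r+1$.

Partition $[0,1]$ into $d$ intervals of equal length, and assign them to the leaves in lexicographic order. Let $\ell(v)$ be the leaf whose interval contains $v$. The label $y$ is the midpoint of the interval of $\ell^*$.

Index the feature coordinates by the leaves. For a leaf $\ell=(\ell_1,\dots,\ell_{r+1})$, define
$$
s_i(\ell)=\operatorname{sign}\{\pi(\ell_1,\dots,\ell_{i-1})-\ell_i\},\qquad
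x_j(\ell)=\sum_{i\text{ owned by }j}2^{-i}s_i(\ell),
$$
with $\operatorname{sign}0=0$. Each $x_j$ lies in $[-1,1]^d$ and depends only on party $j$'s pointers. Draw fresh pointers on every day.

We claim that, for every $v\in[0,1]$,
$$
\{x_1(\ell(v))+x_2(\ell(v))\}(y-v)\ge\frac{2^{-(r+2)}}{d}\,\mathbf 1\{\ell(v)\ne\ell^*\}. \tag{6}
$$
Write $\ell=\ell(v)$. If $\ell=\ell^*$, every $s_i(\ell)$ vanishes. Otherwise, let $i$ be the first position where the two leaves differ. The signs before position $i$ vanish, and $s_i(\ell)=\operatorname{sign}(\ell_i^*-\ell_i)=\operatorname{sign}(y-v)$. The later terms have total magnitude at most $2^{-i}-2^{-(r+1)}$. Thus $x_1(\ell)+x_2(\ell)$ has the sign of $y-v$ and magnitude at least $2^{-(r+1)}$. Since $|y-v|\ge1/(2d)$, (6) follows.

Fix a day $t$, and condition on all earlier data and on all the protocol's random coins. The conversation of day $t$ is then a deterministic protocol on fresh pointers. The last digit of $\ell(p_t)$ is a guess of the last digit of $\ell_t^*$. By Proposition 2,
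$$
\mathbb P\{\ell(p_t)=\ell_t^*\}\le\frac12+\sqrt{\frac{\ln2}{12}}<\frac34 .
$$

Now sum (6) over the days with $v=p_t$, and apply Lemma 2 to each party with $\phi_v(x)=x(\ell(v))$. Taking expectations and using Jensen's inequality gives
$$
\frac{2^{-(r+2)}}d\cdot\frac T4\le2\sqrt{T\,\mathbb E\,\mathrm{SR}_T}.
$$
Hence $\mathbb E\,\mathrm{SR}_T\ge T\,4^{-(r+5)}d^{-2}=T/\{4096(2B)^{2r}\}$, as claimed. $\square$

### B.6. Proof of Corollary 3

The class in Theorem 2 consists of affine functions with bounded coefficients in a fixed dimension, so it has a learner with logarithmic regret. Thus $b=b^*(\varepsilon,r)$ must satisfy $4096\,\varepsilon(12r^2b)^{2r}\ge1$. Since $4096^{1/(2r)}\le64$, the lower bound follows.

For the upper bound, apply Theorem 1 with $B=\lceil(3/(2\varepsilon))^{1/(2r)}\rceil$. Then $3/(2B^{2r})\le\varepsilon$, $B=O(\varepsilon^{-1/(2r)})$ and $\log m=O(r+\log(1/\varepsilon))$.

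If $r$ and $b$ are both polylogarithmic in $1/\varepsilon$, taking logarithms in the lower bound gives $r=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Conversely, the choice $r=\lceil\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ makes the upper bound $O(\log^{3/2}(1/\varepsilon))$. $\square$

### B.7. Proof of Theorem 3

We use the inequality of Grünbaum (1960): each side of a hyperplane through the centroid of a convex body contains at least a $1/e$ fraction of its volume.

Fix a day and write $F=F_t$. Let $n=\lceil5k\ln(1/\gamma)\rceil$ and $K_0=\mathcal Y$. In round $i\le n$, let $u_i$ be the centroid of $K_{i-1}$, and let $c_i\in\mathcal C$ be a nearest net point. The parties broadcast their replies at $c_i$, so all of them learn $F(c_i)$. If $F(c_i)=0$, they issue $c_i$, and (2) holds with $\eta=0$. Otherwise they set
$$
K_i=\{y\in K_{i-1}:\langle F(c_i),y-u_i\rangle\ge0\}.
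$$
If all $n$ rounds are used, then
$$
\operatorname{vol}(K_n)\le(1-1/e)^n\operatorname{vol}(\mathcal Y)<\gamma^{2k}\operatorname{vol}(\mathcal Y). \tag{7}
$$

Define the affine functions $g_i(y)=2\langle F(c_i),y-c_i\rangle-\frac12\|F(c_i)\|^2$. Each is $2$-Lipschitz, and
$$
g_i(u_i)\le2\gamma\|F(c_i)\|-\tfrac12\|F(c_i)\|^2\le2\gamma^2 .
$$
Suppose that some $y^*\in\mathcal Y$ had $g_i(y^*)>4\gamma^2$ for every $i$. Every point $y$ of $y^*+\gamma^2(\mathcal Y-y^*)\subset\mathcal Y$ would then satisfy $g_i(y)>2\gamma^2\ge g_i(u_i)$ for every $i$, and so would belong to $K_n$. This contradicts (7).

Hence $\max_{y\in\mathcal Y}\min_ig_i(y)\le4\gamma^2$. By the minimax theorem, some distribution on $c_1,\dots,c_n$ satisfies (2) with $\eta=4\gamma^2$. Party 1 draws $p_t$ from this distribution and announces it. All replies at $p_t$ have already been broadcast, so every party can update the weights.

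Rounding moves a reply by at most $\gamma^2$, and so changes its loss by at most $\tau=2\gamma^2$. Proposition 1 now gives the theorem. $\square$
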